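# Top Two Races and the Second-Order Cost of Best Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Top Two algorithms divide their samples between a leader and a challenger. For bounded rewards with distinct means, they are known to be asymptotically optimal among algorithms that give a fixed proportion $\beta$ to the best arm. In this paper, we arrange Top Two sampling into races and use their outcomes to tune $\beta$. With $L=\log(1/\delta)$, the expected sample complexity on every $K$-armed bounded instance with a unique best arm is at most
$$T^\star\Big(L+C\sqrt{L\log K}+C\log K+C\log^3(e+L)\log\log(T^\star+16)\Big),$$
where $T^\star$ is the characteristic time and $C$ is universal. For $K\ge3$, we show that no algorithm can improve the order of the term $\sqrt{L\log K}$. This determines the worst-case second-order term up to universal constants.

## 1 Introduction

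In best arm identification (BAI), a learner samples from several distributions until it can name the one with the largest mean. In applications such as crop management, little is known about these distributions beyond their range. For this non-parametric model, the optimal number of samples is understood to first order as the risk $\delta$ vanishes. A first-order limit does not say how small $\delta$ must be for a given instance, or how the answer depends on the number of arms.

We address these questions with Top Two sampling. Our guarantee holds at every confidence level and has the optimal leading constant. Its second-order term matches a new lower bound.

### 1.1 Setting and related work

Let $\mathcal F$ be the set of distributions on $[0,1]$; any known range can be rescaled to this one. An instance is $\boldsymbol F\in\mathcal F^K$, with $K\ge2$ and means $\mu_i=m(F_i)$. An algorithm samples arms sequentially, stops at time $\tau_\delta$ and recommends an arm. It is *$\delta$-correct* if, on every instance, the probability of stopping with a suboptimal recommendation is at most $\delta$. We write $L=\log(1/\delta)$. When the best arm is unique, we label it $1$.

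For $u\in(0,1)$, let $\mathcal K^+(F,u)$ be the infimum of $\mathrm{KL}(F,F')$ over $F'\in\mathcal F$ with $m(F')\ge u$. Define $\mathcal K^-$ in the same way with $m(F')\le u$. Set
$$C_j(x,y)=\inf_{u\in(0,1)}\big\{x\mathcal K^-(F_1,u)+y\mathcal K^+(F_j,u)\big\},\qquad G(x,y)=\max_{y_j\ge0,\ \sum_{j\ne1}y_j\le y}\ \min_{j\ne1}C_j(x,y_j).$$
The characteristic times are $T^\star_\beta=1/G(\beta,1-\beta)$ and $T^\star=\min_\beta T^\star_\beta$. Every $\delta$-correct algorithm satisfies $\mathbb E[\tau_\delta]\ge T^\star\log(1/(2.4\delta))$ [4, 5].

**Related work.** Russo [2] introduced Top Two sampling, and Shang et al. [3] introduced the transportation cost (TC) challenger. Our starting point is Theorem 1 of Jourdan et al. [1]. It gives $\limsup_{\delta\to0}\mathbb E[\tau_\delta]/L\le T^\star_\beta$ for six Top Two rules, on bounded instances whose means are distinct and interior.

Adaptive rules reach $T^\star$ asymptotically for Gaussian arms [7] and for one-parameter exponential families [8]. The latter paper proposes an extension to bounded rewards without analyzing it.

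At finite confidence, Jourdan and Degenne [9] allow tied suboptimal Gaussian arms, with leading constant $2T^\star_{1/2}$. For Bernoulli arms, Nguyen and Dam [10] obtain $T^\star_\beta L+O(\sqrt{L\log L})$ with instance-dependent constants, assuming distinct means or forced exploration. Bounds for other asymptotically optimal methods [11, 12, 13] concern parametric models and involve further instance-dependent constants. For a single bounded arm, Deep and Agrawal [14] prove a central limit theorem for the stopping time.

### 1.2 Contributions

Theorem 1 strengthens the guarantee of [1] in three ways:

- $T^\star$ replaces $T^\star_\beta$.
- Tied suboptimal means and boundary means are allowed.
- The limit becomes a bound for every $\delta$, with universal constants and a doubly logarithmic dependence of $\mathbb E[\tau_\delta]/T^\star$ on $T^\star$.

Theorem 2 shows that the second-order term has the optimal order in both $L$ and $K$.

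Our algorithm keeps the TC challenger and never computes an optimal allocation. It is not one of the six rules of [1], and its sampling depends on $\delta$. The rule $\beta$-EB-TCI recommended in [1] does not satisfy Theorem 1 (Appendix G.2).

## 2 Generic Top Two races

**Sampling rule.** Fix a leader $B$ and a cap $\Lambda\ge2$. For positive integers $x,y$, the procedure $\mathrm{Race}(x,y)$ uses fresh samples only. It pulls $B$ exactly $x$ times. It then makes $y$ further pulls, each time choosing a challenger $j\ne B$ that minimizes
$$W_j=\inf_{u\in(0,1)}\big\{x\mathcal K^-(\hat F_B,u)+N_j\mathcal K^+(\hat F_j,u)\big\}.$$
Here $N_j$ and $\hat F_j$ are the count and empirical distribution within the race, and $W_j=0$ if $N_j=0$. The *level* $Z$ of the race is the largest value reached by $\min_{j\ne B}W_j$, truncated at $\Lambda$.

**Stopping and recommendation rules.** The *score* of a race is $Z-\mathrm{pen}$, where
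$$\mathrm{pen}=2\log\big(8\Lambda(2+\Lambda\log(x+y))\big).$$
We recommend $B$ once the accumulated score is large enough.

**Lemma 1.** *Suppose that $B$ is suboptimal. For any adaptively chosen sequence of races with leader $B$, the probability that the total score ever reaches $\log(2/\delta)$ is at most $\delta/2$.*

**Choice of the leader.** We obtain the leader and a rough estimate of $T^\star$ from a variant of LUCB [18, 19]. Below, $\kappa_0,\dots,\kappa_4$ are universal constants, chosen sufficiently large in that order.

A *trial* with parameters $(s,a)$ uses fresh samples. Let $\hat F_{i,n}$ be the empirical distribution of the first $n$ samples of arm $i$, and set
$$\overline\mu_i=\inf\Big\{u:\max_{n\le N_i}n\mathcal K^+(\hat F_{i,n},u)\ge a\Big\},\qquad \underline\mu_i=\sup\Big\{u:\max_{n\le N_i}n\mathcal K^-(\hat F_{i,n},u)\ge a\Big\},$$
with $\inf\emptyset=1$ and $\sup\emptyset=0$. Let $B$ and $B'$ have the largest and second largest $\overline\mu_i$. If $\underline\mu_B\ge\overline\mu_{B'}$, the trial returns $B$. Otherwise it pulls both arms and repeats. It gives up rather than exceed $2^sa$ pairs of pulls.

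For odd $m$, the procedure $\mathrm{Screen}(\ell,m)$ goes through $s=1,2,\dots$. At stage $s$ it runs $m$ trials with $a=a_s=\kappa_0(\ell+\log K+\log(s+1))$. When a majority return the same arm $B$, it outputs $B$ and the scale $T=2^s/\kappa_1$.

Write $D(T)=\log\log(T+16)$. The symbol $\lesssim$ hides a universal constant.

**Lemma 2.** *On every instance, $\mathrm{Screen}(\ell,1)$ outputs a suboptimal arm with probability at most $e^{-\ell}/2$. If the best arm is unique, the expected number of pulls of $\mathrm{Screen}(\ell,m)$ is $\lesssim mT^\star(\ell+\log K+D(T^\star))$. For $m\ge3$, the event $\mathcal G=\{B=1,\ T\le T^\star\le\kappa_1^2T\}$ then satisfies*
$$\mathbb E\big[(1+T/T^\star)\mathbf 1_{\mathcal G^c}\big]\lesssim e^{-m}.$$

## 3 A second-order optimal algorithm for bounded distributions

The algorithm has four phases.

**1. Screening.** Obtain $(B,T)$ from $\mathrm{Screen}(0,m)$, where $m$ is the smallest odd integer above $2+\log(e+L/\log K)$. Set
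$$A=\log K+\log(e+L)+D(T),\qquad \varepsilon_0=\kappa_4\Big(\sqrt{\tfrac{\log K}{L}}+\tfrac AL\Big),\qquad \Lambda=L^2.$$
If $\varepsilon_0>1/\kappa_4$, go to Phase 4.

**2. Tuning $\beta$.** A *$(\beta,k)$-race* is $\mathrm{Race}(\lceil T\beta k\rceil,\lceil T(1-\beta)k\rceil+K)$, and $k$ is its *size*. Put $I=\lceil\log_2(1/\varepsilon_0)\rceil$ and
$$\varepsilon_i=2^i\varepsilon_0,\quad r_i=\tfrac14-\tfrac{2^{-i}}8,\quad n_i=30(i+1),\quad m_i=10i+11,\quad k_i=\kappa_2\Big(\frac{(i+1)\log K}{\varepsilon_i^2}+\frac A{\varepsilon_i}\Big).$$
Start from $J=[0,1]$. A *step* on an interval $J$ with midpoint $c$ ends the phase if $|J|\le\varepsilon_0$. Otherwise it does the following for $i=I,I-1,\dots,0$.

- If $n_i$ tests of index $i$ have already been made in this phase, end the phase.
- Make a *test of index $i$*. At each of the three points $\beta\in\{c,\ c\pm r_i|J|\}$, run $m_i$ $(\beta,k_i)$-races and record the median of $Z/k_i$.
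- If the smaller of the two outer medians is more than $3\varepsilon_i$ below the largest median, cut $J$ at that outer point. Keep the part containing $c$ and start a new step.

A step that makes no cut ends the phase. Let $\beta^\circ$ be the final midpoint.

**3. Certification.** Let $\rho$ be $\log(2/\delta)+\varepsilon_0L$ minus the total score of all races so far. If $\rho\le\varepsilon_0L$, stop and recommend $B$. Otherwise set $k=\rho$ and $\sigma=\varepsilon_0(k+\sqrt{Lk})$, run
$$\mathrm{Race}\big(\lceil T(\beta^\circ k+\sigma)\rceil,\ \lceil T((1-\beta^\circ)k+\sigma)\rceil+K\big),$$
and repeat. If a race would bring the sum of the sizes $k$ in this phase above $\kappa_3L$, go to Phase 4 instead.

**4. Fallback.** Recommend the arm given by $\mathrm{Screen}(L,1)$.

**Theorem 1.** *This algorithm is $\delta$-correct. There is a universal constant $C$ such that, for all $K\ge2$, all $\delta\in(0,1)$ and all $\boldsymbol F\in\mathcal F^K$ with a unique best arm,*
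$$\mathbb E_{\boldsymbol F}[\tau_\delta]\le T^\star\Big(L+C\sqrt{L\log K}+C\log K+C\,D(T^\star)\log^3(e+L)\Big).$$

**Theorem 2.** *There are universal constants $c,C>0$ with the following property. For all $K\ge3$ and $L\ge C\log K$, there is an instance with a unique best arm and $T^\star\le KL$ on which every $\delta$-correct algorithm satisfies*
$$\mathbb E_{\boldsymbol F}[\tau_\delta]\ge T^\star\big(L+c\sqrt{L\log K}\big).$$

For large $C$, this instance has $D(T^\star)\le L^{1/3}$. The two theorems therefore give the following.

**Corollary 1.** *For $K\ge3$ and $L\ge C\log K$, up to universal constants,*
$$\inf_{\delta\text{-correct algorithms}}\ \ \sup_{\boldsymbol F:\ D(T^\star)\le L^{1/3}}\Big(\frac{\mathbb E_{\boldsymbol F}[\tau_\delta]}{T^\star}-L\Big)\asymp\sqrt{L\log K}.$$

**Scope of the lower bound.** The instance of Theorem 2 depends on $K$ and $\delta$, but not on the algorithm. The theorem does not exclude a smaller remainder on a fixed instance as $\delta\to0$. At fixed $\delta$, a doubly logarithmic dependence on the difficulty of the instance is known to be necessary [22].

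## 4 Sample complexity analysis

This section outlines the argument, and the appendices give the proofs. On $\mathcal G$, define
$$g(\beta)=T\,G(\beta,1-\beta),\qquad g^\star=\max g=T/T^\star\in[\kappa_1^{-2},1],\qquad g_h(\beta)=\min_{|\beta'-\beta|\le h}g(\beta').$$
The function $g$ is concave. A race both collects evidence and estimates $g(\beta)$.

**Proposition 1.** *There is a universal $\kappa$ such that the following holds on $\mathcal G$. Let $M\ge2$, $\eta\in(0,1/4]$, $h=\eta/M$, $\beta\in(h,1-h)$ and $\bar A=A+\log(1/h)$. Suppose that*
$$\kappa\big(\eta^{-2}\log K\log M+\eta^{-1}\bar A\big)\le k\le\Lambda/2 .$$
*Then the level $Z$ of a $(\beta,k)$-race has the following properties.*

*(a) $\mathbb E[(kg_h(\beta)-Z)_+]\le3\eta k$.*

*(b) If $g$ is $M$-Lipschitz on $[\beta-h,\beta+h]$, then $\mathbb P(|Z/k-g(\beta)|\le32\eta)\ge4/5$.*

**Fluctuations of the challengers.** One observation can contribute about $\log K$ to a transportation cost. A union bound over the challengers would add a second factor $\log K$. Lemma 5 avoids it by showing that an unlucky challenger recovers through additional pulls of that arm alone. The TC rule supplies those pulls, so their costs are summed over arms instead of maximized.

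**Tuning without a logarithmic loss.** Phase 2 adapts the three-point search of Agarwal et al. [16]. As in Auer and Ortner [17], it asks for less confidence at finer accuracies. By concavity, the suboptimality of each endpoint decreases geometrically, so few tests reach the finest accuracies. The outer test points move inward within a step. Each test thereby establishes the Lipschitz condition needed by the next.

**Lower bound.** We construct an instance where all challengers require nearly the same number of leader pulls, up to independent fluctuations. One leader count cannot match them all. A related effect produces square-root terms in multihypothesis testing [15].

## 5 Perspectives

We determined the order of the worst-case second-order term for bounded rewards when $K\ge3$. The construction needs two challengers, so the optimal order for $K=2$ is not settled here. We also do not know whether the factor $\log^3(e+L)$ can be removed.

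The constants have not been optimized, and we make no claim about empirical performance. It would be useful to obtain the same bound with a sampling rule that pools all observations and does not depend on $\delta$.

## A Outline

Appendices B and C contain the deterministic and probabilistic tools, and prove Lemma 1. Appendix D proves Proposition 1, and Appendix E proves Lemma 2. Theorem 1 is proved in Appendix F and Theorem 2 in Appendix G.

We view each race or trial as reading from its own independent streams of i.i.d. rewards. Sums over $j$ exclude arm $1$.

## B Transportation costs for bounded distributions

A *bet* at $u$ is a function $f(X)=\log(1+\lambda(u-X))$ with $\lambda\in[0,1/(1-u)]$. We use the following facts from [6] and [1, Appendix F].

- $\mathcal K^+(F,u)$ is the maximum of $\mathbb E_F[f]$ over bets at $u$. It is at most $\log(1/(1-u))$.
- $\mathcal K^+(F,\cdot)$ is convex and vanishes for $u\le m(F)$. For $u>m(F)$ it is strictly convex and differentiable, and its derivative is the optimal $\lambda$.

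Every statement about $\mathcal K^+$ has a mirror image for $\mathcal K^-$, with bets $\log(1+\lambda(X-u))$ and $\lambda\in[0,1/u]$.

For a bet $f$ at $u$, the inequality $\mathbb E_F[f]\le \mathrm{KL}(F,F')+\log\mathbb E_{F'}[e^f]$ gives
$$\mathcal K^+(F,v)\ge\mathbb E_F[f]+\lambda(v-u)\qquad\text{for all }v\in(0,1).\tag{1}$$

If $f^\star$ is an optimal bet, the usual first-order condition for log-optimal portfolios gives $\mathbb E_F[e^{f-f^\star}]\le1$ for all bets $f$ at $u$. In particular, $\mathbb E_F[e^{-f^\star}]\le1$. For $R\ge0$ and $z\le R$ we have $e^{-z}-1+z\ge z^2/(2+R)$. Hence
$$f^\star\le R\quad\Longrightarrow\quad\mathbb E_F[(f^\star)^2]\le(2+R)\,\mathcal K^+(F,u).\tag{2}$$

The functions $C_j$ and $G$ are concave, nondecreasing and positively homogeneous. They are positive exactly when both arguments are.

**Lemma 3 (Matched bets).** *Let $x,y>0$. The infimum in $C_j(x,y)$ has a unique minimizer $u$, and $\nabla C_j(x,y)=(\mathcal K^-(F_1,u),\mathcal K^+(F_j,u))$. There are optimal bets at $u$, with parameters $\lambda$ for arm $1$ and $\lambda'$ for arm $j$, such that $x\lambda=y\lambda'>0$. For $X\in[0,1]$ they satisfy*
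$$\lambda(X-u)\le y/x,\qquad \lambda'(u-X)\le x/y.$$

*Proof.* The objective diverges at $0$ and $1$. Its minimum lies in $[\mu_j,\mu_1]$, where it is strictly convex. This gives uniqueness, and the gradient formula follows from Danskin's theorem. At $u$ there are subgradients $-\lambda$ of $\mathcal K^-(F_1,\cdot)$ and $\lambda'$ of $\mathcal K^+(F_j,\cdot)$ with $x\lambda=y\lambda'$.

If $u>\mu_j$, then $\lambda'$ is optimal by the facts above. If $u=\mu_j$, then $\lambda'\in[0,\lambda_0]$, where $\lambda_0$ is the limit of the optimal parameters at $v\downarrow u$. By Fatou's lemma, the bet $\lambda_0$ at $u$ has nonnegative mean. By concavity so does the bet $\lambda'$, which is therefore optimal. The same reasoning applies to $\lambda$.

Both parameters are positive because $C_j(x,y)>0$. Finally, $\lambda(1-u)=(y/x)\lambda'(1-u)\le y/x$, and symmetrically $\lambda'u\le x/y$. ∎

**Lemma 4.** *For $x,y>0$,*
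$$C_j(x,y)\le x\big(1+\log(1+y/x)\big),\qquad G(x,y)\le\frac{y}{K-1}\big(1+\log(1+Kx/y)\big).$$
*If $\sum_jy_j=y$, then*
$$\sum_jy_j\log(1+x/y_j)\le y\log(1+Kx/y)\le y\log K+x.\tag{3}$$
*Moreover, $T^\star\ge1$ and $K\lesssim T^\star\log K$.*

*Proof.* Taking $u=x/(x+y)$ gives $C_j(x,y)\le x\log(1+y/x)+y\log(1+x/y)\le x+y$. This yields the first bound and $T^\star\ge1$. Applied to a challenger with $y_j\le y/(K-1)$, it yields the second bound. Inequality (3) follows from Jensen's inequality. Together they give $G(x,y)\lesssim(x+y)\log K/K$. ∎

## C Concentration

Spreading a bet over more samples gives an exponential bound on its shortfall.

**Lemma 5.** *Let $R\ge2$. Let $\xi,\xi_1,\xi_2,\dots$ be i.i.d. in $(-1,e^R-1]$, with $\log(1+\xi)$ integrable. For real $y,t>0$ and any integer $n>y$,*
$$\mathbb P\Big(\sum_{i\le n}\log\big(1+\tfrac yn\xi_i\big)\le y\,\mathbb E[\log(1+\xi)]-t\Big)\le\exp\Big(-\frac{t(n-y)}{3Ry}\Big).$$

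*Proof.* Set $s=y/n$, $d=1-s$ and $\theta=d/(3Rs)$. We claim that
$$\varphi(z):=1-\theta s\log(1+z)-(1+sz)^{-\theta}\ge0\qquad\text{for }-1<z\le\bar z:=e^R-1 .$$
The derivative $\varphi'$ has the sign of $1+z-(1+sz)^{1+\theta}$. This function is concave, vanishes at $0$, and has slope $1-s(1+\theta)>0$ there. Thus $\varphi$ decreases on $(-1,0]$ to $\varphi(0)=0$. On $[0,\infty)$ it increases and then decreases. It suffices to check $z=\bar z$.

The function $s\mapsto s^{-1}\log(1+s\bar z)=\int_0^{\bar z}(1+sv)^{-1}dv$ is convex. At $s=1$ its value is $R$ and its derivative is $-(R-1+e^{-R})\le-R/2$. Therefore $\theta\log(1+s\bar z)\ge\frac d3(1+\frac d2)$. Since $(1-\frac d3)(1+\frac d2)\ge1$,
$$(1+s\bar z)^{-\theta}\le\frac1{1+\frac d3(1+\frac d2)}\le1-\frac d3=1-\theta sR .$$
This proves the claim. It gives $\mathbb E[(1+s\xi)^{-\theta}]\le\exp(-\theta s\,\mathbb E[\log(1+\xi)])$, and Chernoff's bound concludes. ∎

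For upper deviations, the cost of optimizing the bet is additive. We use a discrete form of the martingale mixtures in [20, 21].

**Lemma 6.** *Let $X_i$ be i.i.d. with law $F$, let $f^\star$ be an optimal bet at $u$, and let $N,\Lambda\ge2$. Put $Q=2+\Lambda\log N$ and $S_n=\min\{n\mathcal K^+(\hat F_n,u),\Lambda\}$. Then*
$$\mathbb P\Big(\exists n\le N:\ S_n-\sum_{i\le n}f^\star(X_i)\ge t\Big)\le e^2Qe^{-t}.\tag{4}$$
*If $f^\star\le R$ and $H\le N$, then*
$$\mathbb E\Big[\max_{n\le H}\big(S_n-n\mathcal K^+(F,u)\big)_+\Big]\le2\sqrt{H(2+R)\mathcal K^+(F,u)}+\log Q+3.\tag{5}$$

*Proof.* Write bets as $f_b=\log(1-b+b\frac{1-X}{1-u})$ with $b\in[0,1]$. Consider the grid formed by $1/N$ and the powers $(1-1/\Lambda)^i\ge1/N$, $i\ge0$. It has at most $Q$ points.

Let $\hat b$ maximize $\sum_{i\le n}f_b(X_i)$. If $\hat b<1/N$, then $f_{1/N}\ge f_{\hat b}+\log(1-1/N)$, so the grid point $1/N$ loses at most $2$. Otherwise some grid point lies in $[(1-1/\Lambda)\hat b,\hat b]$. By concavity it achieves a fraction at least $1-1/\Lambda$ of the maximum. In both cases, some grid point has value at least $S_n-2$.

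For each $b$, the process $\exp\sum_{i\le n}(f_b-f^\star)(X_i)$ is a supermartingale. Ville's inequality and a union bound give (4). For (5), integrate (4) and apply Doob's $L^2$ inequality together with (2). ∎

**Proof of Lemma 1.** Let $i^\star$ be a best arm and fix $u\in(\mu_B,\mu_{i^\star})$. In any race, $Z\le S^-+S^+$, where
$$S^-=\min\{x\mathcal K^-(\hat F_B,u),\Lambda\},\qquad S^+=\max_{n\le y}\min\{n\mathcal K^+(\hat F_{i^\star,n},u),\Lambda\}.$$
These variables are independent given the past, and (4) applies to each with $f^\star=0$ and $N=x+y$. Hence $\mathbb E[e^{S^\pm}]\le1+e^2Q\Lambda\le8Q\Lambda$. The exponential of the total score is therefore a supermartingale, and Ville's inequality concludes. ∎

## D Analysis of a race

Let the leader be arm $1$. For $0<\ell\le\Lambda$, let $N_j(\ell)$ be the first number of samples of arm $j$ at which $W_j\ge\ell$. The TC rule does not pull an arm with $W_j\ge\ell$ while another is below $\ell$. Consequently,
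$$Z\ge\ell\iff\sum_jN_j(\ell)\le y.\tag{6}$$

### D.1 Lower deviations

**Lemma 7.** *Let $0<x_0<x$ and $0<y_0<y-K$, with $G(x_0,y_0)\le\Lambda$. The level of $\mathrm{Race}(x,y)$ satisfies*
$$\mathbb E[(G(x_0,y_0)-Z)_+]\lesssim\frac{x_0\log(e+y_0/x_0)\log K}{x-x_0}+\frac{y_0\log(e+Kx_0/y_0)}{y-K-y_0}.$$

*Proof.* Let $(y_j)$ attain $G(x_0,y_0)$. Take the matched bets $(u_j,\lambda_j,\lambda_j')$ at $(x_0,y_j)$ and write $(a_j,b_j)=\nabla C_j(x_0,y_j)$. Then $x_0a_j+y_jb_j\ge G(x_0,y_0)$. Define
$$U_j=\sum_{i\le x}\log\Big(1+\frac{x_0}{x}\lambda_j(X_{1,i}-u_j)\Big),\qquad V_{j,n}=\sum_{i\le n}\log\Big(1+\frac{y_j}{n}\lambda'_j(u_j-X_{j,i})\Big).$$
Apply (1) and its mirror image to the empirical distributions. The linear terms cancel because $x_0\lambda_j=y_j\lambda_j'$. Thus $W_j\ge U_j+V_{j,n}$ after $n>y_j$ pulls of arm $j$.

Put $R=2+\log(1+y_0/x_0)$ and $R_j=2+\log(1+x_0/y_j)$, and let
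$$s_1=\frac{3Rx_0}{x-x_0},\qquad s_2=\frac{3\sum_jR_jy_j}{y-K-y_0}.$$
By Lemma 5, $U_j>x_0a_j-t$ holds for all $j$, except with probability at most $Ke^{-t/s_1}$.

Let $\nu_j$ be the first integer $n>y_j$ with $V_{j,n}>y_jb_j-t$, and put $E_j=(\nu_j-y_j-1)_+$. Applying Lemma 5 at the integer in $(y_j+d,y_j+d+1]$ gives $\mathbb P(E_j>d)\le e^{-td/(3R_jy_j)}$. Hence $\|E_j\|_2\le3\sqrt2R_jy_j/t$. By the inequalities of Minkowski and Markov, $\sum_j\nu_j\le y$ except with probability at most $2(s_2/t)^2$.

By (6),
$$\mathbb P\big(Z<G(x_0,y_0)-2t\big)\le Ke^{-t/s_1}+2(s_2/t)^2 .$$
Integration gives an expected shortfall $\lesssim s_1\log K+s_2$, and (3) bounds $s_2$. ∎

**Proof of Proposition 1(a).** Take $x_0=(1-\eta)(\beta-h)Tk$ and $y_0=(1-\eta)(1-\beta-h)Tk$. The proportion $(\beta-h)/(1-2h)$ is within $h$ of $\beta$, so
$$k\ge G(x_0,y_0)\ge(1-\eta)(1-2h)kg_h(\beta)\ge kg_h(\beta)-2\eta k .$$
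The two denominators in Lemma 7 are at least $\eta Tk\max\{\beta,1/M\}$ and $\eta Tk\max\{1-\beta,1/M\}$. We also have
$$\min\{1,Mz\}\log(e/z)\lesssim\log M\qquad\text{for }0<z\le1.\tag{7}$$
The bound of Lemma 7 is thus $\lesssim\eta^{-1}\log K\log M$. This is at most $\eta k$ when $\kappa$ is large. ∎

### D.2 Upper deviations

**Proof of Proposition 1(b).** The Lipschitz condition gives $g_h(\beta)\ge g(\beta)-\eta$. By (a), $\mathbb P(Z<kg(\beta)-31\eta k)\le1/10$. With $t=\eta k$, it remains to prove that $\mathbb P(Z\ge kg(\beta)+4t)\le1/10$.

*Multipliers.* Put $\bar x=T\beta k$ and $\bar y=T(1-\beta)k$. Let $(y_j)$ attain $G(\bar x,\bar y)=kg(\beta)$, and write $(a_j,b_j)=\nabla C_j(\bar x,y_j)$. The Karush–Kuhn–Tucker conditions provide a probability vector $\pi$ and a number $q\ge0$ such that
$$\pi_jb_j=q,\qquad\pi_j\big(\bar xa_j+y_jb_j-kg(\beta)\big)=0,\qquad q\Big(\bar y-\sum_jy_j\Big)=0 .$$
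With $p=\sum_j\pi_ja_j$, we have $G(x',y')\le px'+qy'$ everywhere, with equality at $(\bar x,\bar y)$. Thus $T(p-q)$ is a supergradient of $g$ at $\beta$, and $T|p-q|\le M$. Since $T(p\beta+q(1-\beta))\le1$,
$$p\bar x\le k\min\{1,2M\beta\},\qquad q\bar y\le k\min\{1,2M(1-\beta)\}.\tag{8}$$
Moreover $q\le G(\bar x,\bar y)/\bar y$, so Lemma 4 gives $q(K+1)\lesssim\bar A$. For large $\kappa$, this implies $q(y-\bar y)\le t$. Lemma 4 also gives $y\lesssim Tk$.

*Tangent points.* For each $j$ with $\pi_j>0$, set
$$z_j=\min\{y,\max\{y_j,t/b_j\}\},\qquad H_j=\min\{y,\ y_j+2t/b_j\}\le3z_j,$$
with $t/0=\infty$. Apply Lemma 3 at $(\bar x,z_j)$ to obtain a point $u_j'$ and a gradient $(a_j',b_j')$.

Concavity gives $b_j'\le b_j$. If $z_j>y_j$, then $\bar xa_j'\le C_j(\bar x,z_j)\le\bar xa_j+z_jb_j\le\bar xa_j+t$. If $z_j=y_j$, then $a_j'=a_j$. Lemma 4 gives $a'_j\le C_j(\bar x,z_j)/\bar x\lesssim\bar A$. Since $x\le\bar x+1$, in both cases $xa_j'\le\bar xa_j+2t$.

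Define
$$\zeta_j=\big(\min\{x\mathcal K^-(\hat F_1,u_j'),\Lambda\}-xa_j'\big)_++\max_{n\le H_j}\big(\min\{n\mathcal K^+(\hat F_{j,n},u_j'),\Lambda\}-nb_j'\big)_+ .$$
After $n\le H_j$ pulls of arm $j$,
$$\min\{W_j,\Lambda\}\le kg(\beta)+(n-y_j)b_j+2t+\zeta_j .\tag{9}$$

*Averaging over challengers.* Suppose that $Z\ge kg(\beta)+4t$, and write $N_j=N_j(kg(\beta)+4t)$. By (6), $\sum_jN_j\le y$. If $N_j\le H_j$, then (9) gives $(N_j-y_j)b_j\ge2t-\zeta_j$. If $N_j>H_j$, the same inequality follows from the definition of $H_j$. Hence
$$\sum_j\pi_j\zeta_j\ge2t-q(y-\bar y)\ge t .$$

Let $R_j=2+\log(1+\bar x/z_j)$. Lemma 3, inequality (5) and Jensen's inequality yield
$$\mathbb E\Big[\sum_j\pi_j\zeta_j\Big]\lesssim\sqrt{(p\bar x+t)\log(e/\beta)}+\sqrt{q\sum_jz_jR_j}+\bar A .$$
If $q>0$, then every $\pi_j$ is positive, $\sum_jz_j\ge\bar y$ and $q\sum_jz_j\le q\bar y+t$. By (3), $q\sum_jz_jR_j\lesssim(q\bar y+t)\log(eK/(1-\beta))$. This last bound is trivial if $q=0$. Using (7) and (8), the expectation is
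$$\lesssim\sqrt{k\log(KM)+t\bar A}+\bar A\lesssim t/\sqrt\kappa .$$
Markov's inequality concludes when $\kappa$ is large. ∎

## E Choice of the leader

**Proof of Lemma 2.** We establish three properties of a trial with $a=a_s$.

*Wrong answers.* Suppose the trial returns a suboptimal arm $B$. For a best arm $i^\star$, put $u=(\mu_B+\mu_{i^\star})/2$. Then $\underline\mu_B\ge u$ or $\overline\mu_{i^\star}\le u$. Apply (4) with cap $a$ and $f^\star=0$, and take a union bound over $B$. For large $\kappa_0$, the probability of a wrong answer is at most
$$2Ke^2\big(2+a\log(2^sa)\big)e^{-a}\le e^{-a/2}.$$

*Large budgets succeed.* Take $w$ with $\sum_iw_i=T^\star$ and $C_j(w_1,w_j)\ge1$ for all $j$. Take the matched bets at $(w_1,w_j)$, with gradient $(a_j,b_j)$ and $\theta_j=w_1\lambda_j=w_j\lambda_j'$. The two affine functions
$$\phi_j^-(v)=w_1a_j-\theta_j(v-u_j),\qquad\phi_j^+(v)=w_jb_j+\theta_j(v-u_j)$$
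have sum at least $1$. Define $v_j$ by $\phi_j^+(v_j)=1/2$. Jensen's inequality gives $\phi_j^+(v)\le\theta_j(v-\mu_j)$ and $\phi_j^-(v)\le\theta_j(\mu_1-v)$, so $\mu_j<v_j<\mu_1$. Let $v=\max_jv_j$.

Let $\nu_j$ be the first $n$ with $n\mathcal K^+(\hat F_{j,n},v)\ge a$. Apply (1) and Lemma 5 with $y=4aw_j$ and $t=a$. Since $\phi_j^+(v)\ge1/2$, we obtain
$$\mathbb E[\nu_j]\le4aw_j+1+12w_j\big(2+\log(1+w_1/w_j)\big).$$
Define $\nu_1$ in the same way with $\mathcal K^-$. The mirror bound holds for $\nu_1$, using an index $j$ with $v_j=v$. Lemma 4 then gives $\sum_i\mathbb E[\nu_i]\lesssim aT^\star$.

By (4), $\overline\mu_1>v$ throughout the trial, except with probability at most $e^{-a/2}$. On this event, every round pulls an arm $i$ with $N_i<\nu_i$. Indeed, if $B\ne1$, then $\overline\mu_B>v$. If $B=1$ and the trial continues, then $\underline\mu_1<v$ or $\overline\mu_{B'}>v$.

For large $\kappa_0$ and $\kappa_1$, Markov's inequality shows that a trial with $2^s\ge\kappa_1T^\star/2$ returns arm $1$ with probability at least $39/40$.

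*Small budgets fail.* Let $P$ be the probability of returning arm $1$. On any instance where arm $1$ is suboptimal, the corresponding probability $P'$ is at most $e^{-a/2}$. The infimum of the divergence between the laws of the trial, over those instances, is
$$\min_jC_j(\mathbb E[N_1],\mathbb E[N_j])\le2^{s+1}a/T^\star .$$
By data processing, each such divergence is at least $P\log(P/P')-P$. For $a\ge8$, it follows that $P\le e^{-a/4}+16\cdot2^s/T^\star$.

*Conclusion.* Summing $e^{-a_s/2}$ over $s$ gives the error bound for $m=1$.

An event of probability $p$ occurs in a majority of $m$ independent trials with probability at most $(4p)^{m/2}$. Let $s_0$ be the first stage with $2^{s_0}\ge\kappa_1T^\star/2$. The procedure reaches stage $s_0+i$ with probability at most $e^{-im}$. This gives the bound on the expected number of pulls, and also $\mathbb E[(T/T^\star)\mathbf 1_{T>T^\star}]\lesssim e^{-m}$.

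Finally, let $p_s$ be the probability that a trial at stage $s$ returns a wrong arm, or returns any arm while $2^s<T^\star/\kappa_1$. For large $\kappa_0$ and $\kappa_1$, $\sum_sp_s\le1/40$. Hence $\sum_s(4p_s)^{m/2}\le e^{-m}$ for $m\ge3$. ∎

## F Proof of Theorem 1

Phase 3 recommends $B$ only when the total score is at least $\log(2/\delta)$. Lemmas 1 and 2 therefore give $\delta$-correctness.

For the sample complexity, first condition on a screening outcome in $\mathcal G$ with $\varepsilon_0\le1/\kappa_4$. For large $\kappa_4$, the total size $S$ of Phase 2 satisfies
$$S\le\sum_i3n_im_ik_i\le L,$$
because the sum is at most a constant independent of $\kappa_4$ times $\varepsilon_0^{-2}\log K+\varepsilon_0^{-1}A$. Every race then has size at most $\Lambda/2$ and $\mathrm{pen}\lesssim A$. Put
$$\mathcal R=\varepsilon_0L+A(I+1)^3 .$$

### F.1 How to tune $\beta$

Call a test of index $i$ *accurate* if its three medians are within $\varepsilon_i$ of the values of $g$. Write $f_J=\max_Jg-g$.

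*Effect of an accurate test.* Suppose that the test cuts. The value of $g$ at the cut is more than $\varepsilon_i$ below its value at another test point. By concavity, $\max_Jg$ is unchanged.

Suppose that it does not cut. The three values of $g$ then differ by at most $5\varepsilon_i$. Since $r_i\ge1/8$, extrapolating the two secants shows that $\max_Jg$ exceeds the largest of them by at most $15\varepsilon_i$. Thus $f_J\le20\varepsilon_i$ between the outer points.

Consequently, if a step reaches index $i$ after an accurate test of index $i+1$, then
$$0\le f_J\le40\varepsilon_i\quad\text{on }\big[c-r_{i+1}|J|,\ c+r_{i+1}|J|\big].\tag{10}$$
This also holds for $i=I$, since $\varepsilon_I\ge1$.

*Probability of an inaccurate test.* The interval in (10) extends at least $d_i=2^{-i}\varepsilon_0/16$ beyond the test points of index $i$. Under (10), $g$ is therefore $M_i$-Lipschitz within $d_i/2$ of those points, with $M_i=1280\cdot4^i$.

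Take $\eta_i=\varepsilon_i/32$ and $h_i=\eta_i/M_i\le d_i/2$. Since $\log(1/h_i)\lesssim A$, Proposition 1 applies for large $\kappa_2$. By part (b) and Hoeffding's inequality, a test satisfying (10) is inaccurate with conditional probability at most $3e^{-0.18m_i}$.

Let $i_0$ be the largest index of any inaccurate test. If there is none, set $i_0=-1$, so that $n_{i_0}=0$. Every test of index $i\ge i_0$ satisfies (10), so $\mathbb P(i_0=i)\le3n_ie^{-0.18m_i}$ for $i\ge0$. Hence
$$\Delta:=40(n_{i_0}+1)\varepsilon_{i_0}\qquad\text{satisfies}\qquad\mathbb E[\Delta]\lesssim\varepsilon_0.\tag{11}$$

*The quota $n_i$ cannot end the phase at an index $i>i_0$.* Consider the value of $f_J$ at the right endpoint. A left cut does not increase it. A right cut removes at least a quarter of $J$. If that cut retains a maximizer, concavity shows that the value is multiplied by at most $3/4$. Otherwise the value becomes zero.

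After a right cut with index in $(i_0,i]$, the value lies in $[\varepsilon_{i_0+1},40\varepsilon_i]$. The number of such cuts is therefore at most
$$1+\log_{4/3}\big(40\cdot2^{i-i_0-1}\big)\le14(i-i_0).$$
The same count holds on the left, and at most $n_{i_0}$ cuts have index at most $i_0$. Thus at most $n_{i_0}+28(i-i_0)<n_i$ earlier steps have made a test of index $i$.

*Quality of the points.* A cut of index at most $i_0$ retains the midpoint, so by (10) it lowers $\max_Jg$ by at most $40\varepsilon_{i_0}$. Other cuts do not lower it. Applying (10) at index $\max\{i,i_0\}$, every point $\beta$ tested at index $i$ satisfies
$$g^\star-g_{h_i}(\beta)\le40\varepsilon_i+\Delta.\tag{12}$$
When the phase ends, either $|J|\le\varepsilon_0$ or $f_J(\beta^\circ)\le40\varepsilon_{i_0}$. In both cases,
$$\gamma:=\max\{g(\beta):\beta\in[0,1],\ |\beta-\beta^\circ|\le\varepsilon_0\}\ge g^\star-\Delta.\tag{13}$$

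*Evidence collected.* Let $\bar\rho$ be the value that $\rho$ would have after Phase 2 if every level $Z$ were replaced by $\min\{Z,k_ig_{h_i}(\beta)\}$. Then $\rho\le\bar\rho$. Since $S\le L$ and $\mathrm{pen}\le k_i$, we also have $0\le\bar\rho\le3L$. Proposition 1(a), (11) and (12) give
$$\mathbb E[\bar\rho+g^\star S]-L\lesssim\varepsilon_0L+\sum_{i=0}^In_im_i\varepsilon_ik_i\lesssim\varepsilon_0L+\frac{\log K}{\varepsilon_0}+A(I+1)^3\lesssim\mathcal R.\tag{14}$$
A race of size $k_i$ uses at most $Tk_i+K+2$ pulls. By Lemma 4, Phase 2 uses at most $T^\star(g^\star S+O(\mathcal R))$ pulls.

### F.2 How to finish

Condition on Phase 2 and suppose that $\gamma\ge g^\star/2$. For a race of size $k$ in Phase 3, define its shortfall as $(\gamma k-Z)_++\mathrm{pen}$. Its score is at least $\gamma k$ minus its shortfall.

Apply Lemma 7 with $(x_0,y_0)=Tk(\beta,1-\beta)$, where $\beta$ attains $\gamma$. Both denominators are at least $T\varepsilon_0\sqrt{Lk}$, and both numerators are $\lesssim Tk\log K$. Since $\varepsilon_0^2L\ge\log K$, the expected shortfall is
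$$\lesssim\varepsilon_0\sqrt{Lk}+A,$$
with a constant independent of $\kappa_4$. As $k>\varepsilon_0L$, this is at most $\gamma k/2$ for large $\kappa_4$.

Let $k^{(r)}$ be the size of race $r=0,1,\dots$ in this phase, with $k^{(r)}=0$ if that race is not run. The preceding bound gives $\mathbb E[k^{(r)}]\le3L(1-\gamma/2)^r$. It follows that $\mathbb E\sum_r\sqrt{k^{(r)}}\lesssim\sqrt L$, and that the expected number of races is $\lesssim I+1$. The total shortfall $V$ therefore satisfies $\mathbb E[V]\lesssim\mathcal R$. Similarly, the terms $\sigma$, the terms $K$ and the rounding add $O(T^\star\mathcal R)$ pulls in expectation.

Before each proposed race, its size plus $\gamma$ times the sum of the earlier sizes is at most $\bar\rho+V$. Since $\gamma\le1$,
$$T\sum_rk^{(r)}\le\frac T\gamma(\bar\rho+V)\le T^\star\Big(\bar\rho+\frac{6L\Delta}{g^\star}+2V\Big).\tag{15}$$
By the same inequality, entering Phase 4 forces $\gamma\kappa_3L\le\bar\rho+V$. For $\kappa_3\ge8\kappa_1^2$ this implies $V\ge L$, which has probability $\lesssim\mathcal R/L$.

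### F.3 Conclusion

On every outcome, Phases 2 and 3 have total size $\lesssim L$, and each race has size at least $A$. By Lemma 4, they use $\lesssim(T+T^\star)L$ pulls. Conditional on being entered, Phase 4 has expected cost $\lesssim T^\star(L+\log K+D(T^\star))$.

On $\mathcal G\cap\{\varepsilon_0\le1/\kappa_4\}$, both of these costs are $\lesssim T^\star L$. By (11) and (13), the event $\gamma<g^\star/2$ has probability $\lesssim\varepsilon_0$. Combining (14) and (15), the expected cost of Phases 2–4 is at most $T^\star(L+O(\mathcal R))$. In this case $L\ge\log K$ and $I+1\lesssim\log(e+L/\log K)$, so
$$\mathcal R\lesssim\sqrt{L\log K}+D(T^\star)\log^3(e+L).$$

On $\mathcal G\cap\{\varepsilon_0>1/\kappa_4\}$, we have $L\lesssim\sqrt{L\log K}+A$. The whole cost of Phase 4 then fits within the remainder of Theorem 1.

By Lemma 2 and the choice of $m$, the event $\mathcal G^c$ contributes $\lesssim T^\star(\log K+D(T^\star))$ to the expected cost of Phases 2–4. Finally, the expected cost of Phase 1 is
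$$\lesssim T^\star(\log K+D(T^\star))\log(e+L/\log K),$$
which also fits within the remainder. ∎

## G Lower bounds

### G.1 Proof of Theorem 2

The notation of this proof is local.

*The instance.* Put
$$m=K-1,\qquad a=\frac2{K+1},\qquad R=\log\frac1a,\qquad d=\frac1L,\qquad p=\frac dR,\qquad v_1=ae^{-d}.$$
Note that $\frac12\log K\le R\le\log K$. Arm $1$ is constant and equal to $\mu_1=1-v_1$. Every other arm equals $0$ with probability $p$, and $1-a$ otherwise.

For $u=1-v$, the largest admissible bets give
$$\mathcal K^+(F_j,u)\ge2d-\log\frac v{v_1},\qquad\mathcal K^-(F_1,u)\ge\log\frac{\mu_1}{u}\ge\frac{v-v_1}{\mu_1}\ge\frac{v_1}{\mu_1}\log\frac v{v_1}.$$
The weights $w_1=\mu_1/(2dv_1)$ and $w_j=1/(2d)$ therefore satisfy $C_j(w_1,w_j)\ge1$. For $L\ge3$,
$$T^\star\le\frac{m-1+e^d(m+2)/2}{2d}\le\frac{3m}{4d}(1+d)\le KL.\tag{16}$$

*Two alternatives per challenger.* We may assume that $\mathbb E[\tau_\delta]<\infty$. Let $N_i$ be the final counts, and let $M_j$ be the number of zeros observed from arm $j$.

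For $v\in\{a,v_1\}$, let $Q_v$ put mass $pv$ at $0$, mass $(1-p)v/a$ at $1-a$, and the remaining mass at $1$. Its mean is $1-v$.

The first alternative replaces $F_j$ by $Q_a$. It also lowers the mean of arm $1$ to $1-a$ by moving mass to $0$. The second alternative only replaces $F_j$ by $Q_{v_1}$. The log-likelihood ratios of $\boldsymbol F$ against them are
$$U_j=\alpha N_1+RM_j,\qquad V_j=dN_j+RM_j,\qquad\text{where }\alpha=\log\frac{\mu_1}{1-a}\le\frac{2d}m .$$

Both alternatives tie arms $1$ and $j$. Mixing the law of arm $j$ with a small mass at $1$ makes arm $1$ suboptimal. Change measure and let that mass tend to zero. For $Y\in\{U_j,V_j\}$, this gives
$$\mathbb E\big[e^{-Y}\mathbf 1\{\text{arm }1\text{ is recommended}\}\big]\le\delta .$$
Since $Y\ge0$, we get $\mathbb E[(L-Y)_+]\le1+L\delta\le2$. Hence $\mathbb E[Y]\ge L-4+\mathbb E|Y-L|$.

Wald's identity gives $R\,\mathbb E[M_j]=d\,\mathbb E[N_j]$. Writing $E_j=|U_j-L|+2|V_j-L|$, we obtain
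$$d\,\mathbb E[\tau_\delta]\ge\sum_j\Big(\frac{\mathbb E[U_j]}2+\frac{\mathbb E[V_j]}4\Big)\ge\frac{3m}4(L-4)+\frac18\sum_j\mathbb E[E_j].\tag{17}$$

*The ratios cannot all be close to $L$.* Let $\nu_j$ be the first number of samples of arm $j$ at which the process defining $V_j$ reaches $L$. These passage times are i.i.d. and do not depend on the algorithm.

Each increment of the process is at least $d$, so $d|N_j-\nu_j|\le|V_j-L|+d$. Since $\alpha N_1-dN_j=U_j-V_j$, we have $|\alpha N_1-d\nu_j|\le E_j+d$. The triangle inequality, averaged over pairs of challengers, yields
$$\frac1m\sum_j\mathbb E[E_j]\ge\frac d2\,\mathbb E|\nu_2-\nu_3|-d.\tag{18}$$

Let $k_\pm=\lfloor(L\pm\sqrt{LR})/(2d)\rfloor$. After $k$ samples, the process has the law of $dk+R\,\mathrm{Bin}(k,p)$. Its mean is $2dk$ and its variance is $Rdk(1-p)$. As $L/R\to\infty$, we have $p\to0$ and $k_\pm p\to\infty$. By the Berry–Esseen theorem, $\mathbb P(\nu_j\le k_-)$ and $\mathbb P(\nu_j>k_+)$ both tend to $\Phi(-\sqrt2)>1/20$, uniformly in $K$. Here $\Phi$ is the standard normal distribution function.

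Thus, for $L\ge C\log K$ with $C$ large,
$$d\,\mathbb E|\nu_2-\nu_3|\ge\frac{\sqrt{LR}-d}{200}.$$
Combining this with (16)–(18) gives
$$\frac{\mathbb E[\tau_\delta]}{T^\star}\ge\frac{L-5+\sqrt{LR}/2400}{1+1/L}.$$
After increasing $C$, the right side is at least $L+c\sqrt{L\log K}$. ∎

### G.2 The empirical best leader

The rule $\beta$-EB-TCI of [1] pools all samples. Its leader $B$ is the empirical best arm, and its challenger minimizes $W_j+\log N_j$. It stops when $\min_{j\ne B}W_j$ exceeds a threshold that is larger than $2$.

Take $K\ge8$. Let arm $1$ be Bernoulli with mean $1-1/(2K)$, and let the other arms be constant at $1-1/K$. At $u=1-3/(4K)$, we have $\mathcal K^-(F_1,u)\ge1/(24K)$ and $\mathcal K^+(F_j,u)\ge\log(4/3)$. By monotonicity in $u$, $C_j(24K,4)\ge1$, so $T^\star\le28K$.

With probability at least $3/64$, the first zero in the stream of arm $1$ has index in $[K/4,K/2]$. Before that zero is observed, $W_j\le N_1\log\frac K{K-1}\le1$, so the rule does not stop.

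Afterwards the leader is a constant arm, and $W_j=0$ for the other $K-2$ constant arms. The rule can neither stop nor pull arm $1$ again until each of these has at least $K/4$ samples. Hence $\mathbb E[\tau_\delta]\gtrsim K^2$ for every $\delta$. On the same instance, Theorem 1 gives $O(K\log K)$ at fixed $\delta$.
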